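\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\F}{\mathfrak{F}}
\newcommand{\J}{\mathcal{J}}

\begin{document}
\title{A Nearly Optimal Sequential Test for Arbitrary Post-Change Processes, and the Exact Worst-Case Losses of the CUSUM and Shiryaev--Roberts Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article shows that change detection for dependent observations can be made nearly optimal without backward induction and without a law of large numbers for the log-likelihood ratio. The test signals when the area under the Shiryaev--Roberts statistic reaches a constant. Suppose that the in-control observations are i.i.d., or depend on their past through a bounded factor, and that the change starts an arbitrary random process. If the test has in-control average run length $\gamma$, its Lorden delay is at most $1+O(1/\log\gamma)$ times the smallest Pollak delay of any test with run length $\gamma\log^2\gamma$, uniformly over post-change laws. For i.i.d.\ in-control observations we also find the exact worst-case losses of the classical tests. When the minimax delay is logarithmic in $\gamma$, the CUSUM test can lose a factor $3$ and the Shiryaev--Roberts test a factor $2$, and neither can lose more, while the area test is first-order optimal. For finite sequences with no restriction on dependence, we determine the exact price of using only the likelihood ratios, and show that a randomized area test attains it.
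\end{abstract}

\section{Introduction}

A control chart should signal soon after a process changes and seldom before. For independent observations with one fixed density before the change and another after it, this problem is well understood. The CUSUM test of Page (1954) minimizes the worst-case delay of Lorden (1971), as Moustakides (1986) proved. Shiryaev (1963) solved the Bayesian problem. Versions of the Shiryaev--Roberts test are nearly optimal, and sometimes optimal, under the measure of Pollak (1985); see Polunchenko and Tartakovsky (2010). Tajer (2026) has characterized the exact minimax value under that measure.

For dependent observations there are two main kinds of general result. The first is exact. Han, Tsung and Xian (2019) show that, for a finite sequence with any dependence, the optimal test under a weighted average delay compares a weighted Shiryaev--Roberts statistic with a random control limit. This limit comes from backward induction over all histories. They point out that it is hard to calculate and that constant limits are easier to set. Nested simulation can approximate such limits (Chen and Goldberg 2018), but it does not give an explicit chart.

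The second kind keeps the constant limit and restricts the model. Lai (1998) proved first-order minimax optimality of the CUSUM test when the log-likelihood ratio obeys a uniform law of large numbers. Fuh (2003) treated hidden Markov models. Tartakovsky and Veeravalli (2005) and Pergamenchtchikov and Tartakovsky (2018) treated the Shiryaev and Shiryaev--Roberts tests under strengthened laws of large numbers. Liang, Tartakovsky and Veeravalli (2023) and the recent preprint arXiv:2612.45359 allow nonlinear growth. In these results the post-change log-likelihood ratio must concentrate around a deterministic curve. This can fail if the change is transient, has a random size, or lies dormant for a heavy-tailed time.

Two questions remain. Is there one explicit chart that is nearly optimal whatever happens after the change? How much can the classical charts lose when their assumptions fail?

We answer both. Let $L_{k,n}$ be the likelihood ratio at time $n$ for a change at time $k$, and put $R_n=\sum_{k\le n}L_{k,n}$. The CUSUM test, the Shiryaev--Roberts test and the \emph{area test} are
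\begin{equation}\label{three}
\begin{gathered}
T_C(b)=\min\Big\{n:\max_{k\le n}L_{k,n}\ge b\Big\},\qquad
T_{SR}(b)=\min\{n:R_n\ge b\},\\
T_A(b)=\min\{n:R_1+\cdots+R_n\ge b\}.
\end{gathered}
\end{equation}
Thus the area test is the Shiryaev--Roberts test with the dynamic control limit $b-\sum_{j<n}R_j$, which looks only at the past. Table 1 summarizes our main results, Theorems 3--5. In it, $\gamma$ is the in-control average run length (ARL$_0$) of the test and $\J_P^*$ is the minimax Pollak delay as a function of the ARL$_0$.

\begin{center}
\textbf{Table 1.} I.i.d.\ in-control observations and an arbitrary post-change process\\[4pt]
\begin{tabular}{l|c|c}
\hline\hline
Test & Upper bound on Lorden's delay & Worst-case loss factor when\\
 & & $\J_P^*(\gamma)\sim a(\log\gamma)^\theta$, $\theta\ge1$\\
\hline
CUSUM & $\J_P^*(\gamma^2\lceil2\gamma\log\gamma\rceil)+2$ & $3^\theta$\\
Shiryaev--Roberts & $\J_P^*(\gamma^2)+1$ & $2^\theta$\\
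Area & $(1+O(1/\log\gamma))\,\J_P^*(\gamma\log^2\gamma)$ & $1$\\
\hline\hline
\end{tabular}
\end{center}

The proofs of the upper bounds never evaluate the optimal delay. They compare a chart directly with an arbitrary competitor, by bounding the delay that the chart still incurs after the competitor has signalled. The main tool is a martingale inequality, Lemma 2 of the Appendix.

Several ingredients are known. Stopping when the accumulated cost of waiting reaches the cost of stopping is the rent-or-buy rule of online algorithms. It was used for packet acknowledgment by Dooly, Goldman and Scott (2001), and its exponential randomization is due to Karlin \emph{et al.}\ (1994). Ma and Tzamos (2023) extended the rule to supermartingale stopping costs, with competitive ratios $2$ and $e/(e-1)$. Theorem 1 adapts their argument so that delay and false alarms are charged different factors, and Theorem 2 builds on the usual exponential instance of the rent-or-buy problem. Restarting a chart at each possible change-point goes back to Lorden (1971). We bound Pollak's measure below by an average delay, as Polunchenko and Tartakovsky (2010) do. To our knowledge Lemma 2 and Theorems 3--5 are new.

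Section 2 treats finite sequences with unrestricted dependence. Section 3 gives the minimax theorem. Section 4 compares the area test with the CUSUM and Shiryaev--Roberts tests, and Section 5 contains concluding remarks. The theorems are proved in the Appendix.

\section{Nearly optimal tests for finite observations}

Let $\F_n$ be the information available at time $n$. Tests may be randomized by a variable that is independent of the observations and included in $\F_0$. Write $\PP_0$ for the law with no change and $\PP_k$ for the law with a change at time $k\ge1$. Throughout, $\PP_k=\PP_0$ on $\F_{k-1}$, and $\PP_k$ has a density $L_{k,n}$ with respect to $\PP_0$ on $\F_n$ for $n\ge k$. Hence $(L_{k,n})_{n\ge k}$ is a nonnegative $\PP_0$-martingale. In this section the observations are $X_0,\ldots,X_N$ and nothing else is assumed about them.

\subsection{Performance measures}

We use the weighted measures of Han, Tsung and Xian (2019). A test is a stopping time $1\le T\le N+1$, where $N+1$ means no alarm. Let $w_k,v_k\ge0$ be integrable functions of the observations before time $k$, scaled so that $\E_0\sum_{j=1}^{N+1}v_j=1$. Put $Y_n=\sum_{k\le n}w_kL_{k,n}$ and
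\begin{equation}\label{DF}
D(T)=\sum_{k=1}^N\E_k\big(w_k(T-k)^+\big)=\E_0\sum_{n=1}^{T-1}Y_n,\qquad
F(T)=\E_0\sum_{j=T+1}^{N+1}v_j .
\end{equation}
The second expression for $D$ follows by changing measure on each event $\{T>n\}$. The measure $\J_{M,N}$ of that paper is $D/(1-F)$, and its run length constraint is an upper bound on $F$.

If $w_k=v_k$ is a prior for the change-point, $D$ and $F$ are the Bayesian delay and false alarm probability. If $v_{N+1}=1$, then $F(T)=\PP_0(T\le N)$. Define
\[
D^*(\alpha)=\inf\{D(T):F(T)\le\alpha\}.
\]

\subsection{The area test and the price of omitting backward induction}

Let $U_n=\E_0(\sum_{j>n}v_j\mid\F_n)$. This is just a tail sum when the $v_j$ are nonrandom. For $b\ge0$ define
\begin{equation}\label{area}
H_n=\sum_{j=1}^n\frac{Y_j}{U_j},\qquad T(b)=\min\{n\ge1:H_n>b\},
\end{equation}
where a term with $U_j=0$ is $+\infty$. In particular $H_{N+1}=\infty$. For $w_k\equiv1$ and $v_{N+1}=1$, this is $\min\{T_A(b),N+1\}$ apart from ties. For $x>0$ put
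\[
\rho=\frac1{1-e^{-x}},\qquad K=\frac{x}{1-e^{-x}},
\]
and let $\xi$ be an independent variable with density $e^s/(e^x-1)$ on $[0,x]$.

\medskip
\textbf{Theorem 1.} \textit{Let $0<\alpha<1$ and $x>0$. The following hold in every model.}

\textit{(i) If $F(T(b))>0$, then every test $T$ satisfies}
\[
\Big(1-\frac{F(T)}{F(T(b))}\Big)D(T(b))\le D(T).
\]

\textit{(ii) There is a constant $c\ge0$ such that}
\begin{equation}\label{tradeoff}
F(T(c\xi))\le\alpha,\qquad D(T(c\xi))\le\rho\,D^*(\alpha/K).
\end{equation}

\textit{(iii) Let $F(T)\le\alpha/K$ and $\varepsilon>0$. There is a finite mixture $T'$ of the tests in (ii), built with nonrandom weights $w_k$, such that $F(T')\le\alpha$ and}
\[
\E_k(T'-k)^+\le\rho\,\E_k(T-k)^++\varepsilon\qquad\textit{for all }1\le k\le N.
\]

The point of (ii) is that a delay factor $\rho=1+\varepsilon$ costs only a false alarm factor $K\sim\log(1/\varepsilon)$. For example, suppose that $D^*(\beta)\le a\log(1/\beta)$ for all $\beta\le\alpha$. Taking $x=\log\log(1/\alpha)$ in (\ref{tradeoff}) gives, as $\alpha\to0$,
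\begin{equation}\label{lll}
D(T(c\xi))\le a\Big(\log\frac1\alpha+\log\log\log\frac1\alpha+1+o(1)\Big).
\end{equation}
The $o(1)$ depends neither on the model nor on $N$.

Call a test \emph{likelihood-based} if its decision at time $n$ uses only $\{L_{k,j}:k\le j\le n\}$ and independent randomization. Such a test may be tuned to the model in any way. The class includes the area tests with nonrandom weights, and the CUSUM and Shiryaev--Roberts tests with any nonrandom dynamic limits. Within this class, (\ref{tradeoff}) and (\ref{lll}) are best possible.

\medskip
\textbf{Theorem 2.} \textit{Let $w_1=v_{N+1}=1$ and let all other weights vanish.}

\textit{(i) For every $x>0$ and $0<\rho'<\rho$, there are a model and a level $\alpha$ for which every likelihood-based test with $F(T)\le\alpha$ has $D(T)>\rho'D^*(\alpha/K)$.}

\textit{(ii) For arbitrarily small $\alpha$, there is a model with $D^*(\beta)\le\log(1/\beta)$ for all $\beta\le\alpha$ in which every likelihood-based test with $F(T)\le\alpha$ has}
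\[
D(T)\ge\log\frac1\alpha+\log\log\log\frac1\alpha-4 .
\]

\section{Minimax optimality for an arbitrary post-change process}

We now impose the usual ARL$_0$ constraint on a sequence $X_1,X_2,\ldots$, and count the observation at the change-point in the delay. Lorden's measure, Pollak's measure and the average delay are
\begin{gather*}
\J_L(T)=\sup_k\operatorname{ess\,sup}\E_k\big((T-k+1)^+\mid\F_{k-1}\big),\qquad
\J_P(T)=\sup_k\E_k(T-k+1\mid T\ge k),\\
\J_S(T)=\frac1{\E_0T}\sum_{k\ge1}\E_k(T-k+1)^+ .
\end{gather*}
In $\J_P$ we omit those $k$ with $\PP_0(T\ge k)=0$, and $\J_S$ requires $\E_0T<\infty$. Since $\E_0T=\sum_k\PP_0(T\ge k)$, we have $\J_S\le\J_P\le\J_L$.

Let $\J_L^*(\gamma)$ and $\J_P^*(\gamma)$ be the infima over all tests with $\E_0T\ge\gamma$. Truncating a test increases neither measure, so it suffices to consider tests with finite ARL$_0$. We use two conditions.

\medskip
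\textbf{(A1)} Under $\PP_k$, the sequence $(X_k,X_{k+1},\ldots)$ is independent of $\F_{k-1}$ and has a law $Q$ that does not depend on $k$.

\textbf{(A2)} There is $C\ge1$ such that for every $k$, almost surely, for all measurable $B$,
\[
C^{-1}\PP_0\big((X_n)_{n\ge1}\in B\big)\le\PP_0\big((X_n)_{n\ge k}\in B\mid\F_{k-1}\big)\le C\,\PP_0\big((X_n)_{n\ge1}\in B\big).
\]

Apart from the existence of the likelihood ratios, $Q$ is arbitrary. It may be nonstationary or nonergodic, have long memory, or return to the in-control law. Condition (A2) holds with $C=1$ for i.i.d.\ observations. It holds with $C=1/\delta$ for a homogeneous finite-state Markov or hidden Markov model whose initial and transition probabilities are all at least $\delta$.

\medskip
\textbf{Theorem 3.} \textit{Assume (A1) and (A2), and let $b>0$. Then $\gamma=\E_0T_A(b)$ is finite, and every test $T$ with $0<\Gamma\le\E_0T<\infty$ satisfies}
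\begin{equation}\label{main}
\Big(1-\frac{2C^2\gamma\,\big[2+\log(C\lceil C^4\rceil\gamma)\big]}{\Gamma}\Big)\J_L(T_A(b))\le\J_S(T).
\end{equation}
\textit{In particular, for i.i.d.\ in-control observations and every $Q$,}
\[
\Big(1-\frac{2\gamma(2+\log\gamma)}{\Gamma}\Big)\J_L(T_A(b))\le\J_P^*(\Gamma)\le\J_L^*(\Gamma).
\]

The inequality is not asymptotic and contains no constant that depends on $Q$. It judges the area test by the largest of the three measures and the competitor by the smallest.

\medskip
\textbf{Corollary 1.} \textit{Assume (A1) and (A2). As $b\to\infty$, $\gamma=\E_0T_A(b)\to\infty$ and}
\begin{equation}\label{chain}
\J_P^*(\gamma)\le\J_L^*(\gamma)\le\J_L(T_A(b))\le\big(1+O(1/\log\gamma)\big)\J_P^*(\gamma\log^2\gamma),
\end{equation}
\textit{with an implied constant that depends only on $C$. If}
\begin{equation}\label{slow}
\J_P^*(t\log^2t)\sim\J_P^*(t)\qquad\textit{as }t\to\infty,
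\end{equation}
\textit{then the area test is first-order optimal under both minimax measures, and}
\begin{equation}\label{formula}
\J_L(T_A(b))\sim\J_L^*(\gamma)\sim\J_P^*(\gamma)\sim b/\gamma .
\end{equation}

\textbf{Remark 1.} Condition (\ref{slow}) holds whenever $\J_P^*(t)$ is a regularly varying function of $\log t$. It concerns the optimal performance curve and requires no concentration of the likelihood ratio. Even without it, (\ref{chain}) shows that if any family of tests has Pollak delay at most $(a+o(1))(\log\gamma)^\theta$, then the area test has Lorden delay at most $(a+o(1))(\log\gamma)^\theta$.

\textbf{Remark 2.} Formula (\ref{formula}) takes the place of the classical expression $I^{-1}\log\gamma$, where $I$ is the Kullback--Leibler rate. The minimax delay is asymptotically the control limit of the area test divided by its ARL$_0$. It can therefore be estimated from in-control simulation alone.

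\textbf{Remark 3.} Tests for a finite sequence are among the competitors in (\ref{main}), with $\Gamma\le N+1$. Truncating the area test at $N+1$ does not increase its delay. For $C=1$, inequality (\ref{tail}) shows that truncation lowers its ARL$_0$ by at most $\gamma e^{-(N+1)/\gamma}$. This is less than $1/\gamma$ whenever the left side of (\ref{main}) is positive.

\section{Comparison with the CUSUM and Shiryaev--Roberts tests}

In this section the in-control observations are i.i.d.\ and (A1) holds. For each test, $\gamma$ denotes its own ARL$_0$, and we consider limits $b$ for which $\gamma$ is finite.

\subsection{Upper bounds for every post-change law}

\textbf{Theorem 4.} \textit{Every test $T$ with $0<\Gamma\le\E_0T<\infty$ satisfies}
\begin{equation}\label{srcu}
\J_L(T_{SR}(b))\le\J_S(T)+\frac{\gamma^2}{\Gamma},\qquad
\J_L(T_C(b))\le\J_S(T)+1+\frac{\gamma^2\lceil2\gamma\log\gamma\rceil}{\Gamma}.
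\end{equation}

Choosing $\Gamma$ equal to the numerators in (\ref{srcu}) gives the first two bounds of Table 1. With Corollary 1, these give the following.

\medskip
\textbf{Corollary 2.} \textit{Suppose that $\J_P^*(t)\sim a(\log t)^\theta$ for some $a,\theta>0$. Then, as $b\to\infty$,}
\[
\lim\frac{\J_L(T_A(b))}{\J_P^*(\gamma)}=1,\qquad
\limsup\frac{\J_L(T_{SR}(b))}{\J_P^*(\gamma)}\le2^\theta,\qquad
\limsup\frac{\J_L(T_C(b))}{\J_P^*(\gamma)}\le3^\theta .
\]

\subsection{A change with a precursor and a dormant period}

Both factors are attained by a fault that gives one warning, lies dormant, and then becomes evident. Fix $\theta\ge1$ and $r\in\{2,3\}$. For $j\ge1$ let
\[
m_j=\lceil j^{\theta-1}\rceil2^j,\qquad
h_j=\begin{cases}1,&r=2,\\ \lceil2^j/j^2\rceil,&r=3.\end{cases}
\]
Each observation is a pair $X_n=(J_n,\zeta_n)$. In control, all coordinates are independent, $\zeta_n$ is uniform on $(0,1)$, and $\PP_0(J_n=j)=2^{-rj}$ for $j\ge1$, with the remaining mass at $0$.

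Under $Q$, draw a hidden type $j\ge1$ with probability $2^{-j}$ and a hidden time $s$ uniformly from $\{1,\ldots,h_j\}$. Set $J_s=j$. For every $i\ge1$, let $\zeta_{s+m_j+i}$ be uniform on $(0,2^{-i})$. Given $(j,s)$, the coordinates are independent, and all the others have their in-control laws.

\medskip
\textbf{Theorem 5.} \textit{In this model,}
\[
\J_P^*(t)\sim\J_L^*(t)\sim\frac1\theta\Big(\frac{\log_2t}{r}\Big)^\theta\qquad\textit{as }t\to\infty .
\]
\textit{Let $\tau=T_{SR}(b)$ if $r=2$ and $\tau=T_C(b)$ if $r=3$. Then $\gamma=\E_0\tau$ is finite and}
\[
\J_P(\tau)=\J_L(\tau)\sim r^\theta\J_L^*(\gamma)\qquad\textit{as }b\to\infty .
\]

Since $\theta$ is arbitrary, the classical tests can be inefficient by an arbitrarily large factor in models where the area test is first-order optimal. The reason is that a constant limit reacts only to the height of the statistic. A moderate likelihood ratio that persists for a long time, or is shared by many candidate change-points, is far rarer in control than its height suggests. The Shiryaev--Roberts test uses the second fact but not the first, and the CUSUM test uses neither.

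\medskip
\textbf{Remark 4.} The protection costs little in regular models. If $\J_P^*(t)=I^{-1}\log t+O(1)$, then (\ref{chain}) bounds the excess delay of the area test by $2I^{-1}\log\log\gamma+O(1)$.

One can also use $\min\{T_A(b),T_C(8\gamma)\}$ with $\gamma=\E_0T_A(b)$. Its Lorden delay is at most that of either component, and its ARL$_0$ is at least $\gamma/32$. Indeed, summing the first inequality in (\ref{tail}) gives $\E_0T_A(b)^2\le2\gamma^2$, so $\PP_0(T_A(b)>\gamma/2)\ge1/8$ by the Paley--Zygmund inequality. Doob's inequality for $R_n$ gives $\PP_0(T_C(8\gamma)\le\gamma/2)\le1/16$.

\section{Concluding remarks}

Summing the likelihood ratios over the current time as well as the change-point leads to three conclusions. (i) For finite sequences with any dependence, a randomized area test replaces backward induction at the price (\ref{tradeoff}), and no likelihood-based test has a better guarantee. (ii) Under (A1) and (A2), the nonrandomized area test is nearly minimax for every post-change process. (iii) For i.i.d.\ in-control observations and logarithmic minimax delay, the worst-case losses of the CUSUM, Shiryaev--Roberts and area tests are exactly $3$, $2$ and $1$.

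The likelihood ratios are assumed known. An unknown post-change parameter with a prior is covered by taking $Q$ to be the mixture, in which case the delay is averaged over that prior. Theorem 3 does not cover post-change laws that depend on the pre-change history, although Theorem 1 does. We do not know whether the logarithm in (\ref{main}) can be removed for the area test.

\newpage
\noindent\textbf{APPENDIX: PROOFS OF THEOREMS}
\setcounter{equation}{0}
\renewcommand\theequation{A.\arabic{equation}}

\medskip
\textbf{Proof of Theorem 1.} The sequence $U_n$ is a nonnegative $\PP_0$-supermartingale, and $F(T)=\E_0U_T$. Put
\[
f(b)=F(T(b)),\qquad g(b)=\int_0^bf(s)\,ds .
\]
By optional sampling, $f$ is nonincreasing. The map $b\mapsto T(b)$ is right-continuous, and for large $b$ it equals the first $n$ with $U_n=0$. By dominated convergence, $f$ is right-continuous and tends to $0$ at infinity.

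\textbf{Step I.} We show that for every test $T$,
\begin{equation}\label{sandwich}
D(T(b))\le g(b)\le D(T)+bF(T).
\end{equation}
With $H_0=0$, we have $T(s)=n$ exactly when $H_{n-1}\le s<H_n$. Hence
\[
\int_0^bU_{T(s)}I(T(s)=n)\,ds\le Y_n\qquad(1\le n\le N),
\]
with equality if $n<T(b)$. Summing over $n<T(b)$ and taking expectations gives the first inequality in (\ref{sandwich}). Summing over $n<T$ gives
\[
\int_0^b\E_0\big(U_{T(s)}I(T(s)<T)\big)\,ds\le D(T).
\]
By optional sampling, $\E_0(U_{T(s)}I(T(s)\ge T))\le\E_0U_T=F(T)$ for every $s$. The second inequality follows.

\textbf{Step II.} Since $f$ is nonincreasing, $b\le g(b)/f(b)$. Substituting this in (\ref{sandwich}) gives $(1-F(T)/f(b))g(b)\le D(T)$. This proves (i) when the first factor is positive, and otherwise (i) is trivial.

\textbf{Step III.} If $f(0)\le\alpha$, then (ii) holds with $c=0$, because $D(T(0))=0$. Suppose that $f(0)>\alpha$. The function $c\mapsto\E f(c\xi)$ is continuous, since $f$ is monotone and $\xi$ has a density. Its limits at $0$ and $\infty$ are $f(0)$ and $0$. Choose $c$ with $\E f(c\xi)=\alpha$. By (\ref{sandwich}),
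\begin{align*}
D(T(c\xi))+c\alpha&\le\frac1{e^x-1}\int_0^xe^s\big(g(cs)+cf(cs)\big)\,ds\\
&=\rho\,g(cx)\le\rho D(T)+cKF(T).
\end{align*}
If $F(T)\le\alpha/K$, this gives $D(T(c\xi))\le\rho D(T)$, which proves (ii).

\textbf{Step IV.} Let $d(T)=(\E_k(T-k)^+)_{k\le N}$. Let $\mathcal C$ be the set of vectors that dominate $d(T')$ coordinatewise for some finite mixture $T'$ of the tests in (ii) with nonrandom $w$. It is convex. If $\rho\,d(T)$ were outside its closure, there would be a vector $w$ with $\rho\,w\cdot d(T)<\inf_{z\in\mathcal C}w\cdot z$. Since $\mathcal C$ is closed under increasing any coordinate, $w\ge0$. This contradicts (ii) for the weights $w$, and (iii) follows. \hfill$\square$

\medskip
\textbf{Proof of Theorem 2.} Let $m$ be a large integer, $N=m^2$, $\eta=e^{-N}$ and $0<u\le1/2$. Let $X_0$ be standard exponential under every law, and put
\[
G=\lfloor mX_0\rfloor,\qquad a_n=u^{I(n=1)}\eta^{I(n=G+1)}.
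\]
Given $X_0$, the $X_n$ are independent. They are uniform on $(0,1)$ before the change and on $(0,a_n)$ after it. Thus $L_{k,n}=\prod_{j=k}^n\Lambda_j$ with $\Lambda_j=a_j^{-1}I(X_j<a_j)$. Here $D(T)=\E_1(T-1)$ and $F(T)=\PP_0(T\le N)$.

\textbf{Step I.} On $\{X_1<u,\,G\ge n\}$ we have $(\Lambda_1,\ldots,\Lambda_n)=(1/u,1,\ldots,1)$. This event has probability $e^{-n/m}$ under $\PP_1$ and $ue^{-n/m}$ under $\PP_0$. Fix the randomization of a likelihood-based test, and let $t$ be the time at which it stops along $(1/u,1,1,\ldots)$. Then
\[
D\ge\sum_{n=1}^{t-1}e^{-n/m}\ge m-1-me^{-t/m}.
\]
If $t\le N$ then $F\ge ue^{-t/m}$, and if $t=N+1$ then $me^{-t/m}\le1$. Averaging over the randomization, every likelihood-based test satisfies
\begin{equation}\label{lb}
D(T)\ge m-2-mF(T)/u .
\end{equation}

\textbf{Step II.} For $y>0$, consider the following test, which uses $X_0$. If $X_0>y$, signal at time $1$ provided that $L_{1,1}>0$. If $X_0\le y$, signal at time $G+1$ provided that $G<N$ and $L_{1,G+1}>0$. Otherwise do not signal. It has $F\le u(e^{-y}+\eta)$ and $D\le m\E(X_0I(X_0\le y))$. Hence
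\begin{equation}\label{ub}
D^*\big(u(e^{-y}+\eta)\big)\le m\big(1-(1+y)e^{-y}\big).
\end{equation}

\textbf{Step III.} Take $u=1/2$, $y=x$ and $\alpha=Ku(e^{-x}+\eta)$, which is less than $1$ for large $m$. Since $1-Ke^{-x}=\rho(1-(1+x)e^{-x})$, part (i) follows from (\ref{lb}) and (\ref{ub}) as $m\to\infty$.

For (ii), put $y_0=\log m+\log\log m$, $u=\frac12e^{y_0-m}$ and $\alpha=u/m$. Let $\beta\le\alpha$. If $\beta\le2u\eta$, never signalling gives $D^*(\beta)\le N\le\log(1/\beta)$. Otherwise $\beta=2ue^{-y}$ with $e^{-y}>\eta$ and $y\ge\log m$. Then
\[
m(1+y)e^{-y}\ge e^{y_0-y}\ge y_0-y,
\]
so (\ref{ub}) gives $D^*(\beta)\le m-y_0+y=\log(1/\beta)$. On the other hand, (\ref{lb}) gives $D(T)\ge m-3$ when $F(T)\le\alpha$. Since $\log(1/\alpha)=m-\log\log m+\log2\le m$ for large $m$, part (ii) follows. \hfill$\square$

\medskip
The remaining proofs use two lemmas. For any of the tests in (\ref{three}), let $\tau_k=\tau_k(b)\ge k$ be the stopping time obtained by keeping only the ratios $L_{i,n}$ with $i\ge k$. For the area test,
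\[
\tau_k(b)=\min\Big\{n\ge k:\sum_{k\le i\le j\le n}L_{i,j}\ge b\Big\}.
\]
In all three cases $\tau_1$ is the test itself and $\tau_1\le\tau_2\le\cdots$. Given a competitor $T$ with $\E_0T<\infty$, put
\[
Z_n=\sum_{k\le T}L_{k,T+n}\,I(T+n<\tau_k),\qquad n\ge0 .
\]
We also use two consequences of a change of measure, valid whenever $\E_0T<\infty$:
\begin{equation}\label{com}
\E_0R_T=\sum_k\PP_k(k\le T<\infty)\le\E_0T,\qquad
\E_0\sum_{n\le T}R_n=\sum_k\sum_{n\ge k}\PP_k(T\ge n)=\J_S(T)\,\E_0T .
\end{equation}

\textbf{Lemma 1.} \textit{If $\E_k(\tau_k-k+1\mid\F_{k-1})\ge d$ almost surely for every $k$, then}
\[
d\le\J_S(T)+\frac1{\E_0T}\sum_{n\ge0}\E_0Z_n .
\]

\textit{Proof.} On $\{T\ge k\}\in\F_{k-1}$ we have $\tau_k-k+1\le(T-k+1)+\sum_nI(T\le n<\tau_k)$. Take $\PP_k$-expectations and change measure on each $\F_n$. This gives
\[
d\,\PP_0(T\ge k)\le\E_k(T-k+1)^++\sum_{n\ge k}\E_0\big(L_{k,n}I(k\le T\le n<\tau_k)\big).
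\]
Sum over $k$ and divide by $\E_0T$. \hfill$\square$

\medskip
\textbf{Lemma 2.} \textit{For the area test with limit $b$, suppose that $\E_0(\tau_{T+1}-T)\le\bar\gamma<\infty$. Then}
\[
\sum_{n\ge0}\E_0Z_n\le2b\,(2+\log\bar\gamma).
\]

\textit{Proof.} Fix $n$. If $k$ is the least index with $T+n<\tau_k$, then the terms of $Z_n$ are among those in the sum defining $\tau_k$. Hence $Z_n\le b$. Write $Z_n=\sum_kz_k$, where $z_k=L_{k,T+n}I(k\le T,\,T+n<\tau_k)$. For $0\le j\le n$ put $a_{k,j}=\E_0(z_k\mid\F_{T+j})$. The martingale property, applied on each event $\{T=t\}$, gives
\[
a_{k,j}\le L_{k,T+j}\,I(k\le T).
\]
If $z_k>0$, the test started at $k$ has not stopped by time $T+n$. Therefore
\[
b\ge\sum_{j=0}^n\sum_{i=k}^TL_{i,T+j}\ge\sum_{j=0}^n\sum_{i\ge k}a_{i,j}\qquad\text{on }\{z_k>0\}.
\]
Multiply by $z_k$, sum over $k$ and take expectations, conditioning the $j$th term on $\F_{T+j}$. Since $\sum_k\sum_{i\ge k}a_ka_i\ge\frac12(\sum_ka_k)^2$, we obtain
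\begin{equation}\label{quad}
b\,\E_0Z_n\ge\sum_{j=0}^n\E_0\sum_ka_{k,j}\sum_{i\ge k}a_{i,j}
\ge\frac12\sum_{j=0}^n\E_0\Big[\big(\E_0(Z_n\mid\F_{T+j})\big)^2\Big].
\end{equation}

Let $p_j=\PP_0(\tau_{T+1}>T+j)$. Since $\tau_k\le\tau_{T+1}$ for $k\le T$, the variable $Z_n$ vanishes outside $\{\tau_{T+1}>T+j\}\in\F_{T+j}$, and so does its conditional expectation. We may assume that $\E_0Z_n>0$, so that $p_j>0$ for $j\le n$. By the Cauchy--Schwarz inequality, the $j$th expectation on the right of (\ref{quad}) is at least $(\E_0Z_n)^2/p_j$. Hence
\[
\E_0Z_n\le\frac{2b}{\sum_{j=0}^np_j^{-1}}\le\frac{2b\sum_{j=0}^np_j}{(n+1)^2}\le\frac{2b\min\{n+1,\bar\gamma\}}{(n+1)^2}.
\]
Finally, $\bar\gamma\ge1$, so $\sum_{m\ge1}\min\{m,\bar\gamma\}m^{-2}\le1+\int_1^\infty\min\{s,\bar\gamma\}s^{-2}ds=2+\log\bar\gamma$. \hfill$\square$

\medskip
\textbf{Proof of Theorem 3.} Let $\tilde L_{k,n}$ be the function $L_{1,n-k+1}$ evaluated at $(X_k,\ldots,X_n)$. By (A1) and (A2), $C^{-1}\tilde L_{k,n}\le L_{k,n}\le C\tilde L_{k,n}$ almost surely under $\PP_0$, and hence under every $\PP_i$. Define $\tilde\tau_k$ as $\tau_k$, with $\tilde L$ in place of $L$. Then
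\begin{equation}\label{cmp}
\tilde\tau_k(b/C)\le\tau_k(b)\le\tilde\tau_k(Cb)\le\tau_k(C^2b),
\end{equation}
and $\tilde\tau_k-k+1$ is the same function of $(X_k,X_{k+1},\ldots)$ for every $k$.

\textbf{Step I.} We bound the in-control run lengths. Since $\E_0L_{1,1}=1$, we have $\PP_0(L_{1,1}\ge1)>0$. By (A2), $\PP_0(L_{n,n}\ge1/C\mid\F_{n-1})$ is bounded below by a positive constant. As $R_n\ge L_{n,n}$, it follows that $\gamma<\infty$.

By (A2) and (\ref{cmp}), every finite stopping time $\sigma\ge0$ satisfies
\[
\E_0\big(\tilde\tau_{\sigma+1}(b/C)-\sigma\mid\F_\sigma\big)\le C\,\E_0\tilde\tau_1(b/C)\le C\gamma .
\]
The ratios $L_{i,j}$ with $\sigma<i\le j\le\tilde\tau_{\sigma+1}(b/C)$ sum to at least $b/C^2$. Consecutive blocks of this kind use disjoint pairs $(i,j)$. Joining $\lceil sC^2\rceil$ of them gives
\begin{equation}\label{blocks}
\E_0\big(\tau_{\sigma+1}(sb)-\sigma\big)\le C\lceil sC^2\rceil\gamma\qquad(s>0).
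\end{equation}

\textbf{Step II.} Let $d=\E_1\tilde\tau_1(Cb)$. By (A1), $\E_k(\tilde\tau_k(Cb)-k+1\mid\F_{k-1})=d$ for every $k$. Since $T_A(b)\le\tau_k(b)$, inequality (\ref{cmp}) gives
\[
\J_L(T_A(b))\le d\le\E_k\big(\tau_k(C^2b)-k+1\mid\F_{k-1}\big).
\]
Apply Lemmas 1 and 2 with the limit $C^2b$. By (\ref{blocks}) we may take $\bar\gamma=C\lceil C^4\rceil\gamma$. Thus
\begin{equation}\label{additive}
\J_L(T_A(b))\le\J_S(T)+\frac{2C^2b\,(2+\log\bar\gamma)}{\Gamma}.
\end{equation}
Taking $T\equiv1$ shows in particular that $\J_L(T_A(b))$ is finite.

\textbf{Step III.} We have $\sum_{n<T_A(b)}R_n<b\le\sum_{n\le T_A(b)}R_n$. By (\ref{com}),
\begin{equation}\label{bg}
b/\gamma\le\J_S(T_A(b))\le b/\gamma+1 .
\end{equation}
So $b\le\gamma\J_L(T_A(b))$. Substituting this in (\ref{additive}) proves (\ref{main}). The last assertion follows from $\J_S\le\J_P$. \hfill$\square$

\medskip
\textbf{Proof of Corollary 1.} Each $R_n$ is finite almost surely under $\PP_0$ and $\PP_1$. Hence both $\gamma$ and $\J_L(T_A(b))\ge\E_1T_A(b)$ tend to infinity with $b$. Taking $\Gamma=\gamma\log^2\gamma$ in (\ref{main}) gives (\ref{chain}). Under (\ref{slow}), the first three quantities in (\ref{formula}) are therefore equivalent and tend to infinity. Also $b/\gamma\le\J_L(T_A(b))$ by (\ref{bg}).

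For the reverse bound, (\ref{blocks}) with $\sigma=0$ and $s=2$ shows that doubling the limit multiplies the ARL$_0$ by at most $C_1=C\lceil2C^2\rceil$. For large $b$ there is thus a limit $b'$ whose ARL$_0$, say $\gamma'$, lies between $\gamma/\log^2\gamma$ and $C_1\gamma/\log^2\gamma$. Apply Theorem 3 to $T_A(b')$ with the competitor $T_A(b)$. With (\ref{bg}) this gives
\[
\J_P^*(\gamma')\le\J_L(T_A(b'))\le(1+o(1))(b/\gamma+1).
\]
Two applications of (\ref{slow}) and the monotonicity of $\J_P^*$ give $\J_P^*(\gamma')\sim\J_P^*(\gamma)$. This proves (\ref{formula}). \hfill$\square$

\medskip
\textbf{Proof of Theorem 4.} Now $L=\tilde L$, so $\tau_k-k+1$ is a fixed function of $(X_k,X_{k+1},\ldots)$. Since $\tau_1\le\tau_k$, each of the three tests satisfies
\begin{equation}\label{equal}
\J_L(\tau_1)=\J_P(\tau_1)=\E_1\tau_1=\E_k(\tau_k-k+1\mid\F_{k-1}).
\end{equation}
So Lemma 1 applies with $d=\J_L(\tau_1)$. Moreover $\E_0(\tau_{T+1}-T)=\gamma$. For the Shiryaev--Roberts and CUSUM tests, $R_{\tau_1}\ge b$, and (\ref{com}) gives $b\le\gamma$.

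\textbf{Step I.} For the Shiryaev--Roberts test, $Z_n\le b$, by considering the least $k$ with $T+n<\tau_k$. Also $Z_n=0$ unless $T+n<\tau_{T+1}$. Hence $\sum_n\E_0Z_n\le b\gamma\le\gamma^2$, which proves the first inequality in (\ref{srcu}).

\textbf{Step II.} For any of the three tests and any integer $h\ge0$, put $e_h=\E_0(\tau_1-h)^+$. The event $\{\tau_1>h\}$ is independent of $\tau_{h+1}$, and $\tau_1\le\tau_{h+1}$. Therefore
\begin{equation}\label{tail}
e_h\le\gamma\,\PP_0(\tau_1>h)=\gamma(e_h-e_{h+1}),\qquad\text{and so}\qquad e_h\le\gamma e^{-h/\gamma}.
\end{equation}

\textbf{Step III.} For the CUSUM test, $\sum_nZ_n$ is the sum of $L_{k,n}$ over the pairs with $k\le T\le n<\tau_k$, and each term is less than $b$. Let $h=\lceil2\gamma\log\gamma\rceil$. There are at most $h(\tau_{T+1}-T)$ pairs with $T-k<h$. They contribute at most $hb\gamma\le h\gamma^2$ in expectation.

The other pairs have $k\le T$ and $k+h\le n<\tau_k$. Since $\{T\ge k\}$ is independent of $\tau_k$, they contribute at most
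\[
b\sum_k\PP_0(T\ge k)\,e_h\le\gamma^2e^{-h/\gamma}\,\E_0T\le\E_0T .
\]
Lemma 1 now gives the second inequality in (\ref{srcu}). \hfill$\square$

\medskip
\textbf{Proof of Theorem 5.} The likelihood ratios are
\begin{equation}\label{mix}
L_{k,n}=\sum_{j\ge1}\frac{2^{-j}}{h_j}\sum_{t=k}^{k+h_j-1}\ell_{j,t,n},
\end{equation}
where $\ell_{j,t,n}=1$ for $n<t$, and for $n\ge t$
\[
\ell_{j,t,n}=2^{rj}I(J_t=j)\prod_{i=1}^{n-t-m_j}2^iI(\zeta_{t+m_j+i}<2^{-i}).
\]
An empty product equals $1$. We use $\sum_j2^{-j}h_j<\infty$ and $\sum_{j\le a}2^{-j}m_j\sim a^\theta/\theta$.

\textbf{Step I.} We bound the minimax delay from above. Given $\Gamma$, let $a$ and $q$ be the least positive integers for which $2^{1-ra}$ and $2^{-q(q+1)/2}$ are at most $1/(4\Gamma)$. Then $a=r^{-1}\log_2\Gamma+O(1)$ and $q=O(\sqrt{\log\Gamma})$. Let $T$ be the first $n$ such that either $J_n\ge a$, or $n\ge q$ and $\zeta_{n-q+i}<2^{-i}$ for all $1\le i\le q$.

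A union bound gives $\PP_0(T\le n)\le n/(2\Gamma)$. Hence $\E_0T\ge\sum_{n\ge0}(1-n/(2\Gamma))^+\ge\Gamma$. Whatever the history, a change of type $j$ is detected within $h_j$ observations if $j\ge a$, and within $h_j+m_j+q$ observations otherwise. Thus
\begin{equation}\label{optup}
\J_L^*(\Gamma)\le\sum_{j<a}2^{-j}m_j+q+O(1)\sim\frac1\theta\Big(\frac{\log_2\Gamma}r\Big)^\theta .
\end{equation}

\textbf{Step II.} We show that $\gamma=b^{1+o(1)}$. For $b\ge1$, now let $q$ be the least positive integer with $2^{q(q+1)/2}\ge b$. Suppose that $J_k=1$ and $\zeta_{k+2+i}<2^{-i}$ for $1\le i\le q$. Then the term $j=1$, $t=k$ of (\ref{mix}) gives $L_{k,k+2+q}\ge b$. This event has $\PP_0$-probability at least $2^{-r-q}/b$ and involves $q+3$ consecutive observations. Using disjoint blocks, and $b\le\gamma$ from the preceding proof,
\[
b\le\gamma\le(q+3)2^{r+q}b=b^{1+o(1)}.
\]

\textbf{Step III.} We bound $\E_1\tau$ from below. Let the change occur at time $1$, and condition on $(j,s)$. The first $s+m_j$ observations can be obtained from an in-control sequence $X'$ by overwriting $J'_s$ with $j$. Denote the statistics of $X'$ by primes. Only the terms of (\ref{mix}) with $t=s\le n$ are affected, and of these only the one of type $j$ is nonzero. So for $n\le s+m_j$,
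\[
L_{k,n}\le L'_{k,n}+\frac{2^{(r-1)j}}{h_j}\,I(s-h_j<k\le s).
\]
For $r=2$ this gives $R_n\le R'_n+2^j$. For $r=3$ it gives $\max_kL_{k,n}\le R'_n+j^22^j$.

Fix $0<\varepsilon<1$ and let $j\le(1-\varepsilon)\log_2b$. For large $b$ we have $j^22^j\le b/2$. The sequence $R'_n$ is a nonnegative submartingale with mean $n$, so Doob's inequality gives
\[
\PP_1(\tau\le s+m_j\mid j,s)\le\frac{2(h_j+m_j)}{b}\longrightarrow0,
\]
uniformly over these $j$ and $s$. Hence $\E_1\tau\ge(1-o(1))\sum_{j\le(1-\varepsilon)\log_2b}2^{-j}m_j$. Since $\varepsilon$ is arbitrary, Step II yields
\begin{equation}\label{chartlow}
\E_1\tau\ge(1-o(1))\,\theta^{-1}(\log_2\gamma)^\theta .
\end{equation}

\textbf{Step IV.} Given a large $\Gamma$, take $b=\Gamma^{(1-\varepsilon)/r}$. By Step II, the error term in the inequality of (\ref{srcu}) that applies to $\tau$ is bounded. With (\ref{equal}) and (\ref{chartlow}), this gives
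\[
\J_P^*(\Gamma)\ge\E_1\tau-O(1)\ge\frac{1-o(1)}{\theta}\Big(\frac{(1-\varepsilon)\log_2\Gamma}{r}\Big)^\theta .
\]
Let $\varepsilon\to0$. Together with (\ref{optup}) and $\J_P^*\le\J_L^*$, this proves the first assertion. The second follows from (\ref{equal}), the lower bound (\ref{chartlow}) and the upper bound of Corollary 2. \hfill$\square$

\end{document}
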